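# On Minimum Cuts and Submodular Minimization under Pure Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph cuts are often needed on sensitive edges that no one is trusted to collect. A trusted curator can release an $\varepsilon$-differentially private minimum $s$-$t$ cut with additive error $O(n/\varepsilon)$, which is optimal. When every vertex must randomize its own messages, the standard method for pure privacy has error $O(n^{3/2}/\varepsilon)$. We close this gap up to polylogarithmic factors. Our interactive local protocol has error $\tilde O(n/\varepsilon)$ with no multiplicative loss, and it extends to all sums of submodular terms of bounded arity. We also prove that non-interactive protocols have error $\Omega(n^{3/2})$. The main tool is a method for minimizing a sum of Lipschitz convex functions in which the subgradient reported for every term travels only a polylogarithmic total distance, even when the aggregated reports are perturbed adversarially.

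## 1 INTRODUCTION

Minimum cuts, and more generally sums of small submodular functions, underlie clustering, semi-supervised learning and MAP inference [2, 22]. Their terms often encode private relationships, which has motivated work on differentially private cut algorithms [15]. Dalirrooyfard et al. [9] show that a minimum $s$-$t$ cut can be released with additive error $O(n/\varepsilon)$, and that linear error is necessary. Related algorithms cover multiway cuts [7] and Gomory–Hu trees [1]. All of them give the graph to a trusted curator.

In the local model [10, 11], each vertex sees only its incident edges, and everything it sends is public. Adding noise to every pair of vertices gives error $O(n^{3/2}/\varepsilon)$ [16]. Under approximate privacy, noisy subgradient descent [3] can be run locally and reaches $\tilde O(n/\varepsilon)$, because the cost of $T$ rounds grows like $\sqrt T$. Under pure privacy the cost grows like $T$. Even a method converging at rate $1/T$ then has error about $m/T+nT/\varepsilon$ on $m$ edges, which is again of order $n^{3/2}$ for dense graphs. To our knowledge, no better exponent was known for pure local privacy.

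We show that the central error is attainable up to polylogarithmic factors. Each edge maintains a flow that depends only on public messages, and each vertex publishes its net flow through a private counter. An edge then pays for the total distance its flow moves, and only logarithmically for the number of rounds. The difficulty is to keep this distance small for *every* edge while the counters inject noise into the iteration. We combine two devices. An edge becomes stiffer whenever it moves, and the curator damps oscillations at all time scales at once.

We make three contributions.

1. We give a noise-tolerant method for sums of convex functions with polylogarithmic path length per term (Theorem 1).
2. We obtain pure locally private protocols for convex minimization (Theorem 2) and for submodular sums of arity $r$, with error $\tilde O(n\sqrt r/\varepsilon)$ (Theorem 3).
3. We show that the error for cuts is nearly optimal, and that it cannot be reached without interaction (Theorem 4).

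Section 2 defines the model and Section 3 presents the algorithms. Section 4 contains the proofs, and Section 5 lists applications. Sections 6 and 7 discuss earlier work and remaining questions.

## 2 LOCAL PRIVACY

### 2.1 Notations and Definitions

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $0<\varepsilon\le1$. For vectors, $|\cdot|$ is the Euclidean norm. A set function $F$ is *submodular* if $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$ for all $X,Y$. We consider
$$\text{Problem 1: }\min_{X\subseteq V}F(X)=\sum_eF_e(X\cap V_e),\qquad \text{Problem 2: }\min_{x\in\mathbb R^n}\Phi(x)=\sum_e\ell_e(x),$$
abbreviated P1 and P2. In both, the input is a multiset of *terms* $e$.

In P1, each $F_e:2^{V_e}\to[0,1]$ is submodular and $1\le|V_e|\le r$. Each $i\in V$ is a party, who knows the terms with $i\in V_e$. A public number $D$ bounds the number of terms per party. For an $s$-$t$ cut, $V$ consists of the non-terminal vertices, $X$ is the source side, and $F_e$ indicates that edge $e$ is cut.

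In P2, there are at most $m$ terms. Each $\ell_e$ is convex, is $1$-Lipschitz, and depends on at most $r$ coordinates. At most $D$ terms depend on any one coordinate, and $\Phi$ has a minimizer $x^*$ with $|x^*|\le R$. Each coordinate has a public list of at most $M$ parties that report on it. A private term designates, for each of its coordinates, one listed party who knows the term. Public terms are handled by the curator.

A *protocol* proceeds in rounds. An untrusted curator broadcasts a message, and each party publishes a randomized reply based on its terms and the public history. A protocol with a single round is *non-interactive*.

**Definition 1.** A protocol is *$\varepsilon$-locally private* if adding or removing one private term changes the probability of any set of complete transcripts by a factor of at most $e^\varepsilon$.

For graphs this is pure local edge privacy, with the transcript-level accounting of fully interactive protocols [18].

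### 2.2 Convex Relaxation

**Proposition 1.** An instance of P1 yields an instance of P2 with the same private terms and the same $r$, with $M=1$, $R=\sqrt n$, $m=2nD$, and $2D$ in place of $D$. For any $x\in\mathbb R^n$ and $\theta$ uniform in $(0,1)$,
$$\mathbb E\,F(\{i:x_i>\theta\})-\min F\le2(\Phi(x)-\Phi(x^*)).$$

This is the usual Lovász relaxation. The appendix gives the proof.

## 3 SHORT-PATH MINIMIZATION

Let $T$ be a power of two and let $0<\kappa\le1/2$. Set
$$H=\{1,2,4,\dots,2T\},\qquad L=2+\log_2(mT),\qquad\gamma=\kappa/D.$$
Write $\ell_e^*$ for the convex conjugate of $\ell_e$. Every vector in its domain has norm at most $1$ and is supported on the coordinates of $e$.

**Algorithm 1 (A1): Short-Path Minimization.** Set $u_0=0$ and $p_{k,0}=0$ for $k\in H$. For $t=1,\dots,T$:

1. The curator broadcasts
$$x_t=-\gamma\sum_{k\in H}\big[(1-1/k)\,p_{k,t-1}+u_{t-1}\big].$$
2. If $t=1$, each term picks $g_{e,1}\in\partial\ell_e(0)$ by a fixed rule and sets $c_{e,2}=1$. Otherwise it sets
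$$g_{e,t}=\arg\max_g\Big\{\langle g,x_t\rangle-\ell_e^*(g)-\frac{c_{e,t}}2|g-g_{e,t-1}|^2\Big\},$$
$$c_{e,t+1}=c_{e,t}\,(1+\kappa|g_{e,t}-g_{e,t-1}|).$$
3. The curator receives $u_t=y_t+\xi_t$, where $y_t=\sum_eg_{e,t}$ and $\xi_t$ is an arbitrary error.
4. The curator sets $p_{k,t}=(1-1/k)\,p_{k,t-1}+u_t$ for all $k\in H$.

Output $\bar x=\frac1T\sum_{t\le T}x_t$.

The number $c_{e,t}$ is the *stiffness* of term $e$. For an undirected edge $\{i,j\}$, Step 2 adds $(x_{t,i}-x_{t,j})/c_{e,t}$ to a flow value and clips the result to $[-1,1]$.

**Algorithm 2 (A2): Private Short-Path Minimization.** Given a budget $\Lambda$, run A1 with two changes.

1. If an update would make $\sum_{s=2}^t|g_{e,s}-g_{e,s-1}|$ exceed $\Lambda$, term $e$ keeps its previous vector from then on.
2. Consider a party and a coordinate on which it reports. Let $z_t$ be the sum of that coordinate of $g_{e,t}$ over the terms designating this party, with $z_0=0$. At time $t$, for each dyadic interval $(s,t]$, the party publishes $z_t-z_s$ plus fresh Laplace noise of scale
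$$\rho=\sqrt r\,(1+\Lambda)L/\varepsilon.$$
The curator forms $u_t$ by adding the reports along the dyadic decomposition of $(0,t]$, together with the vectors of the public terms.

The second change is the binary-tree counter of [6, 12]. The first guarantees privacy on every run. We will show that, with high probability, it is never triggered.

## 4 THEORETICAL ANALYSIS

We first bound the path length and the error of A1 deterministically. Privacy and accuracy of A2 follow from these bounds.

### 4.1 Path Length and Optimization Error

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $\kappa\le L^{-K}$, let the errors $\xi_t$ be arbitrary, and define
$$Q=\frac m\kappa+\frac{R^2}\gamma+\gamma\sum_{t\le T}t|\xi_t|^2.$$
Then A1 satisfies
$$\Phi(\bar x)-\Phi(x^*)\le\frac{L^KQ}T,\qquad\sum_{t=2}^T|g_{e,t}-g_{e,t-1}|\le\frac2\kappa\ln(L^KQ)\quad\text{for every }e.$$

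In this subsection, $a\lesssim b$ means $a\le L^{O(1)}b$, with an absolute exponent that does not depend on $\kappa$ or $K$.

**Choice of horizon.** For the analysis, continue A1 up to time $2T$ with $\xi_t=0$ for $t>T$. Let $W_s=1+\sum_{t\le s}t|y_t|^2$. Since $|y_t|\le m$, we have $W_{2T}\le1+4T^2m^2$. Some $S\in(T,2T]$ therefore satisfies
$$S|y_S|^2/W_S\le\ln(W_S/W_{S-1})\le(\ln W_{2T})/T.$$
Fix this $S$. For a sequence $v$, define $\|v\|^2=\sum_{t=1}^St|v_t|^2$. Then
$$S|y_S|\lesssim1+\|y\|.\tag{1}$$

**Conventions.** The sequences $x,y,u,\xi,p_k$ are zero at times $t\le0$. Write
$$\Delta v_t=v_t-v_{t-1},\qquad\delta_hv_t=v_t-v_{t-h}.$$
Step 1 of A1 can be rewritten as
$$x_t=-\gamma\sum_{k\in H}p_{k,t}+\gamma|H|\,\Delta u_t.\tag{2}$$

Choose $g_e^*\in\partial\ell_e(x^*)$ with $\sum_eg_e^*=0$. Put $g_{e,t}=g_e^*$ for $t\le0$, put $c_{e,t}=0$ for $t\le1$, and let $d_{e,t}=\Delta g_{e,t}$. Let $\tilde x_t=x_t$ for $t\ge1$ and $\tilde x_t=x^*$ for $t\le0$. At all times we then have $y_t=\sum_eg_{e,t}$ and
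$$\tilde x_t-c_{e,t}d_{e,t}\in\partial\ell_e^*(g_{e,t}).\tag{3}$$

The proof relates three quantities:
$$U=\gamma\|u\|^2,\qquad B=\sum_e\sum_{t=1}^St\,c_{e,t}|d_{e,t}|^2,\qquad C=\sum_ec_{e,S+1}.$$
They measure the imbalance, the motion of the terms, and the final stiffness. The definitions give
$$1+\|y\|\le(\sqrt U+2\sqrt Q)/\sqrt\gamma,\qquad\|\xi\|\le\sqrt{Q/\gamma},\qquad R\le\sqrt{\gamma Q}.\tag{4}$$

**Lemma 1.** The following hold for sequences that vanish at times $t\le0$.

(a) $\sum_{t\le S}|v_t|\le\sqrt L\,\|v\|$ and $\|\Delta v\|\le3\|v\|$.

(b) For nonnegative sequences $a,b$ and $h\in H$,
$$\sum_{i,j\le S,\ |i-j|\le h}\Big(2+\frac{\min(i,j)}h\Big)a_ib_j\le5L\|a\|\|b\|.$$

(c) $\|\Delta p_k\|\lesssim\|u\|$ for all $k\in H$, and $\|\Delta x\|+\max_{t\le S}|x_t|\lesssim\gamma\|u\|$.

*Proof.* The first part of (a) is Cauchy–Schwarz with $\sum_{t\le S}1/t\le L$. The second holds because a delay of one step multiplies $\|\cdot\|$ by at most $\sqrt2$.

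In (b), the constant $2$ contributes at most $2L\|a\|\|b\|$ by (a). For the rest, use $\min(i,j)\le\sqrt{ij}$. The matrix with entries $\mathbf 1[|i-j|\le h]/h$ has operator norm at most $3$.

For (c), write $p_{k,t}/k=\sum_{s=1}^t\pi_{t-s}u_s$, where $\pi_j=(1-1/k)^j/k$. These weights are nonincreasing and sum to $1$, so $\pi_j\le1/(j+1)$. Hence $\sum_{s=1}^t\pi_{t-s}/s\le2L/t$. Cauchy–Schwarz gives
$$t\,|p_{k,t}/k|^2\le2L\sum_{s=1}^t\pi_{t-s}\,s|u_s|^2,$$
and so $\|p_k/k\|^2\le2L\|u\|^2$. Now use $\Delta p_{k,t}=u_t-p_{k,t-1}/k$, then (2) and (a). ∎

With constant stiffness, the response of a term is monotone on average over time. The next lemma shows that growing the stiffness spoils this only slightly.

**Lemma 2.** We have $C\le L(m+\kappa^2B)$. Moreover, for $h\in H$, $s\le S$ and $\omega_t=1+t/h$,
$$-\sum_{t=1}^s\omega_t\langle\delta_hx_t,\delta_hy_t\rangle\lesssim\kappa B+Q+\sqrt{QU}.$$

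*Proof.* Fix a term and drop its index. Let $b_t=\sqrt{c_t}\,|d_t|$. Let $a_1=1$ and $a_t=\kappa b_t$ for $t\ge2$. Then $\|a\|^2=1+\kappa^2\|b\|^2$, and for $t\ge1$,
$$0\le c_{t+1}-c_t\le a_t\sqrt{c_{t+1}}.\tag{5}$$
It follows that $\sqrt{c_{t+1}}-\sqrt{c_t}\le a_t$, so $c_{S+1}\le L\|a\|^2$ by Lemma 1(a). Summing over terms proves the first claim.

Let $v_t=\delta_hg_t$, so that $|v_t|\le2$. By (3) and monotonicity of $\partial\ell^*$,
$$\begin{aligned}\langle\delta_h\tilde x_t,v_t\rangle&\ge\langle c_td_t-c_{t-h}d_{t-h},v_t\rangle\\&=c_{t-h}\langle\Delta v_t,v_t\rangle+(c_t-c_{t-h})\langle d_t,v_t\rangle\\&\ge\tfrac12c_{t-h}(|v_t|^2-|v_{t-1}|^2)-2(c_t-c_{t-h})|d_t|.\end{aligned}$$
Multiply by $\omega_t$ and sum over $t\le s$. We bound the two resulting sums in terms of
$$G=\sum_{1\le i<j\le\min(i+h,S)}(2+i/h)\,a_ib_j\le5L\|a\|\|b\|.$$

In the second sum, expand $c_t-c_{t-h}$ into increments and apply (5). The sum is at least $-2G$.

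In the first sum, use summation by parts and drop the nonnegative final term. With $i=t-h$, the coefficient of $-\frac12|v_t|^2$ is
$$\omega_{t+1}c_{i+1}-\omega_tc_i=c_{i+1}/h+(2+i/h)(c_{i+1}-c_i).$$
It vanishes for $i\le0$. Also $\frac12|v_t|^2\le\sum_{j=i+1}^{i+h}|d_j|$, and $c_{i+1}\le c_j$ for these $j$. The first sum is therefore at least $-\sum_{j\le S}c_j|d_j|-G$. Finally,
$$\sum_{j\le S}c_j|d_j|\le\sqrt{c_{S+1}}\sum_{j\le S}b_j\le L\|a\|\|b\|.$$

The total is at least $-16L\|a\|\|b\|\ge-16L(1/\kappa+2\kappa\|b\|^2)$. Summing over terms gives
$$-\sum_{t=1}^s\omega_t\langle\delta_h\tilde x_t,\delta_hy_t\rangle\le16L(m/\kappa+2\kappa B).$$
Replacing $\tilde x$ by $x$ affects only the times $t\le h$, where $\omega_t\le2$ and $\delta_hy_t=y_t$. The change is at most $2R\sum_t|y_t|\lesssim Q+\sqrt{QU}$, by (4). ∎

The curator's response has the opposite sign, and its memory $p_h$ dissipates oscillations at time scale $h$. Comparing the two responses at every scale bounds the imbalance.

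**Lemma 3.** $U\lesssim\kappa B+Q+\sqrt{QU}$.

*Proof.* Denote the right side by $E$. Fix $h\in H$ and $s\le S$, and keep $\omega_t=1+t/h$.

*Step 1: the errors.* Bound $|\delta_hx_t|$ by the sum of $|\Delta x_i|$ over $t-h<i\le t$. Lemma 1(b,c) and (4) give
$$\sum_{t=1}^s\omega_t|\delta_hx_t||\delta_h\xi_t|\le10L\|\Delta x\|\|\xi\|\lesssim\sqrt{QU}.$$

*Step 2: the last term of (2).* Put $v=\delta_hu$. Since $\omega_t$ is increasing,
$$\sum_{t=1}^s\omega_t\langle\Delta v_t,v_t\rangle\le\tfrac12\sum_{t=1}^s\omega_t|\Delta v_t|^2+\tfrac12\omega_s|v_s|^2\lesssim\|\Delta u\|^2.$$
Here the first sum on the right is at most $10\|\Delta u\|^2$, and $\omega_s|v_s|^2\le5L\|\Delta u\|^2$ by Lemma 1(b).

Each coordinate belongs to at most $D$ terms, so $|\Delta y_t|^2\le D\sum_e|d_{e,t}|^2$. As $c_{e,t}\ge1$ for $t\ge2$, we get $\|\Delta y\|^2\le D(B+4m)$. Hence $\gamma\|\Delta u\|^2\lesssim\kappa B+Q$.

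*Step 3: dissipation.* Let $q_{k,t}=\delta_hp_{k,t}$. Substitute $y=u-\xi$ and (2) into Lemma 2. By Steps 1 and 2,
$$\gamma\sum_{t=1}^s\omega_t\sum_{k\in H}\langle q_{k,t},\delta_hu_t\rangle\lesssim E.$$
The recursion $q_{k,t}=(1-1/k)q_{k,t-1}+\delta_hu_t$ implies
$$2\langle q_{k,t},\delta_hu_t\rangle\ge|q_{k,t}|^2-|q_{k,t-1}|^2+|q_{k,t}|^2/k.$$
Let $P_t=\sum_k|q_{k,t}|^2$. Sum by parts, keeping the last term only for $k=h$:
$$\omega_sP_s-\frac1h\sum_{t<s}P_t+\sum_{t=1}^s(t+h)\,|q_{h,t}/h|^2\lesssim E/\gamma.\tag{6}$$

First take $h=2T$, so that $q_{k,t}=p_{k,t}$ for $t\le S$. Choose $s$ to maximize $P_s$. The first two terms of (6) then sum to at least $P_s$. Thus
$$Z:=\max_{k\in H,\ t\le S}|p_{k,t}|\lesssim\sqrt{E/\gamma}.$$
For general $h$, Lemma 1(a,c) now gives
$$\frac1h\sum_{t\le S}P_t\le2Z\sum_k\sum_{t\le S}|\Delta p_{k,t}|\lesssim\sqrt{EU}/\gamma.$$
Using (6) with $s=S$, we obtain for every $h\in H$
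$$\sum_{t=1}^S(t+h)\,|\delta_hp_{h,t}/h|^2\lesssim(E+\sqrt{EU})/\gamma.\tag{7}$$

*Step 4: combining the scales.* Define the moving average $A_hv_t=\frac1h\sum_{j=0}^{h-1}v_{t-j}$. Then $A_h-A_{2h}=\frac12A_h\delta_h$. For $t\le2T$, telescoping gives
$$u_t=\tfrac12\sum_{h\in H,\ h\le T}A_h\delta_hu_t+A_{2T}\delta_{2T}u_t.$$
Put $w_t=\delta_hp_{h,t}/h$. The recursion for $p_h$ gives $\delta_hu_t=h\Delta w_t+w_{t-1}$, so
$$A_h\delta_hu_t=w_t-w_{t-h}+\frac1h\sum_{j=1}^hw_{t-j}.$$
A copy of $w$ delayed by at most $h$ steps has squared norm at most the left side of (7). The triangle inequality over $h\in H$ yields $U\lesssim E+\sqrt{EU}$, and hence $U\lesssim E$. ∎

The last lemma goes in the other direction: small imbalance forces small motion.

**Lemma 4.** $B+T(\Phi(\bar x)-\Phi(x^*))\lesssim U+Q+C$.

*Proof.* For a fixed term, let
$$\Gamma_t=\ell^*(g_t)+\ell(x^*)-\langle g_t,x^*\rangle.$$
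Then $\Gamma_t\ge0$ and $\Gamma_0=0$. By (3), every $g$ in the domain of $\ell^*$ satisfies, for $t\ge1$,
$$\langle g,x_t\rangle-\ell^*(g)-\ell(x^*)+\Gamma_t\le\langle g_t,x_t-x^*\rangle+c_t\langle d_t,g-g_t\rangle.\tag{8}$$
The last term is at most $\frac{c_t}2(|g-g_{t-1}|^2-|g-g_t|^2)$. Since $c_t$ is nondecreasing and $c_1=0$, its sum over $t\le s$ is at most $2c_s$.

Sum (8) over $t\le s$, maximize over $g$, and sum over terms. With $\bar x_s=\frac1s\sum_{t\le s}x_t$, this gives for $s\le S$
$$s(\Phi(\bar x_s)-\Phi(x^*))+\sum_e\sum_{t\le s}\Gamma_{e,t}\le\sum_{t\le s}\langle y_t,x_t-x^*\rangle+2C\lesssim U+Q+C.\tag{9}$$
The last step uses Lemma 1(a,c) and (4). Both terms on the left are nonnegative. Taking $s=T$ bounds the optimization error.

Next, take $g=g_{t-1}$ in (8):
$$c_t|d_t|^2\le\langle d_t,x_t-x^*\rangle+\Gamma_{t-1}-\Gamma_t.$$
Multiply by $t$, sum over terms and over $t\le S$, and sum by parts:
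$$B\le S\langle y_S,x_S-x^*\rangle-\sum_{t<S}\langle y_t,\ x_{t+1}-x^*+t\Delta x_{t+1}\rangle+\sum_e\sum_{t<S}\Gamma_{e,t}.$$
By (1), Lemma 1 and (4), the first two terms are
$$\lesssim(1+\|y\|)(R+\gamma\|u\|)\lesssim U+Q.$$
The third is bounded by (9) with $s=S$. ∎

*Proof of Theorem 1.* Lemmas 2 and 4 give $B\lesssim U+Q+\kappa^2B$. For large enough $K$, the last term can be moved to the left, so $B\lesssim U+Q$. Lemma 3 then gives $U\lesssim\kappa U+Q+\sqrt{QU}$. For large enough $K$, this implies $U\lesssim Q$.

Consequently $B\lesssim Q$ and $C\lesssim Q$, and Lemma 4 gives the error bound. Finally, $\ln(1+z)\ge z/2$ on $[0,1]$, so every term satisfies
$$\frac\kappa2\sum_{t=2}^T|d_{e,t}|\le\ln c_{e,T+1}\le\ln C.\qquad∎$$

The last line explains the role of stiffness. It grows exponentially with path length, so a bound on its sum controls every term.

### 4.2 Privacy and Accuracy

**Proposition 2.** A2 is $\varepsilon$-locally private.

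*Proof.* Fix a transcript. It determines $x_1,\dots,x_T$, and these determine the path of each term independently of the other terms. The density of the transcript is a product of Laplace densities centered at the noiseless reports.

Adding a term $e$ shifts these centers by the increments of its own path, started from $0$. Over the dyadic intervals of one length, the total $\ell_1$ shift is at most
$$\sqrt r\,\Big(|g_{e,1}|+\sum_{t=2}^T|g_{e,t}-g_{e,t-1}|\Big)\le\sqrt r\,(1+\Lambda).$$
There are at most $L$ lengths, so the log-density changes by at most $\sqrt r(1+\Lambda)L/\rho=\varepsilon$. ∎

**Theorem 2.** Consider P2 with $R\ge1$ and $m\le R^2D$. Let $0<\beta<1$ and $\lambda=\log_2(4nMRD/\beta)$. There is an $\varepsilon$-locally private protocol that, with probability at least $1-\beta$, outputs $\bar x$ with
$$\Phi(\bar x)-\Phi(x^*)\le\lambda^{O(1)}\,\frac{R\sqrt{nrM}}\varepsilon.$$
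It uses at most $2\varepsilon RD/\sqrt{nrM}$ rounds.

*Proof.* Let $\sigma=\sqrt{nrM}/\varepsilon$. The function $\Phi$ is $\sqrt{Dm}$-Lipschitz. If $RD\le\sigma$, output $0$, whose error is at most $R\sqrt{Dm}\le R^2D\le R\sigma$.

Otherwise, let $T$ be the power of two in $[RD/\sigma,\,2RD/\sigma)$, so that $L=O(\lambda)$. Run A2 with $\kappa=L^{-K}$ and $\Lambda=K'\lambda/\kappa$, where $K'\ge1$ is a constant chosen below.

Let $Y$ be a sum of $j$ independent Laplace variables of scale $\rho$. Then
$$\mathbb E\,e^{Y/(2\rho\sqrt j)}=(1-1/(4j))^{-j}\le4/3,$$
so $\Pr[|Y|>4\rho\lambda\sqrt j]\le3e^{-2\lambda}$. Each coordinate of $\xi_t$ is such a sum with $j\le ML$. By a union bound, with probability at least $1-\beta$, all $t\le T$ satisfy
$$|\xi_t|\le4\rho\lambda\sqrt{nML}\le K'\lambda^{O(1)}\sigma.$$

On this event, $Q\le K'^2\lambda^{O(1)}R^2D$. Therefore
$$\ln(L^KQ)\le2\ln K'+O(\lambda)\le K'\lambda/2$$
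for a large enough absolute constant $K'$. By Theorem 1, the run of A1 with these same errors keeps every path within the budget $\Lambda$. Hence A2 coincides with that run, and its error is at most $L^KQ/T\le\lambda^{O(1)}R\sigma$. ∎

**Theorem 3.** For P1 there is an $\varepsilon$-locally private protocol with $O(1+\varepsilon D)$ rounds whose output $X$ satisfies
$$\mathbb E\,F(X)-\min F\le\frac{n\sqrt r}\varepsilon\,\log^{O(1)}(2nD).$$

*Proof.* Apply Proposition 1 and Theorem 2 with $\beta=1/(nD)$. Since $0\le F\le nD$, the failure event adds at most $1$ to the expected error. ∎

**Remark 1.** The exponent of the logarithm is large, and we have not optimized it. Also, Proposition 2 accounts for the whole transcript at once. We make no claim about the narrower model in which worst-case privacy parameters of the individual rounds must sum to $\varepsilon$.

### 4.3 Lower Bounds

**Theorem 4.** Consider minimum $s$-$t$ cut in undirected multigraphs.

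(a) Every $\varepsilon$-locally private protocol has expected error $\Omega(n/\varepsilon)$ on some input with $D\le1/\varepsilon$.

(b) Every non-interactive $1$-locally private protocol has expected error $\Omega(n^{3/2})$ on some input with $D\le n$.

*Proof.* Part (a) is the standard argument (compare [9]). Join each vertex to an independent random terminal by $\lfloor1/\varepsilon\rfloor$ parallel edges. Switching its terminal changes the law of the transcript by a factor of at most $e^2$. Each vertex is therefore misplaced with probability at least $1/(1+e^2)$.

For (b), let $q=\lfloor n/5\rfloor$ be large. Take $2q$ *anchors*, $2q$ *helpers* and $q$ *voters*, and draw independent uniform signs $\chi_1,\dots,\chi_{2q}$. The edges are as follows.

- Helper $j$ has $q$ parallel edges to anchor $j$. It has $q$ more to $s$ if $\chi_j=1$, and to $t$ otherwise.
- Voter $v$ is joined to every anchor $j>q$.
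- Voter $v$ is joined to anchor $j\le q$ if $w_{vj}=1$, where the $w_{vj}$ are independent fair bits.

Moving anchor $j$ and helper $j$ to the side given by $\chi_j$ never increases a cut. Indeed, if either is misplaced, the move uncuts at least $q$ edges and cuts at most $q$. Define
$$Y_v=\sum_{j\le q}w_{vj}\chi_j,\qquad\theta=\sum_{j>q}\chi_j.$$
The error is then at least the sum of $|Y_v+\theta|$ over the voters placed against the sign of $Y_v+\theta$.

Let $\Pi$ consist of the public coins and the messages of anchors and voters. Without interaction, $(w,\Pi)$ is independent of $\chi$. Give $\chi$ to the curator, who can then simulate the helpers. Its best decision for $v$ is the sign of $\mu_v+\theta$, where
$$\mu_v=\sum_{j\le q}\chi_j\,\mathbb E[w_{vj}\mid\Pi].$$
Privacy gives $\mathrm{Var}(w_{vj}\mid\Pi)\ge e/(1+e)^2>1/6$. Averaging over the independent signs,
$$\mathbb E(Y_v-\mu_v)^2\ge q/6,\qquad\mathbb E(Y_v-\mu_v)^4\le3q^2,\qquad\mathbb EY_v^2,\ \mathbb E\mu_v^2\le q.$$
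By the Paley–Zygmund and Chebyshev inequalities, with probability at least $1/432-2/2500>0$,
$$|Y_v-\mu_v|\ge\sqrt{q/12}\qquad\text{and}\qquad|Y_v|,|\mu_v|\le50\sqrt q.$$

The variable $\theta$ is independent of $(Y_v,\mu_v)$. On the event above, the central limit theorem puts $-\theta$ in the middle third of the interval between $Y_v$ and $\mu_v$ with probability $\Omega(1)$. Voter $v$ is then misplaced at cost $\Omega(\sqrt q)$. Summing over voters proves (b). ∎

For constant $\varepsilon$, part (b) matches the error of adding noise to every pair.

## 5 APPLICATIONS

**Minimum $s$-$t$ Cut.** Directed and undirected edges are submodular terms with $r\le2$. For simple graphs, $D=O(n)$. Theorem 3 gives expected error $n\log^{O(1)}(n)/\varepsilon$ in $O(1+\varepsilon n)$ rounds and polynomial time.

**Weighted Graphs.** Suppose neighboring graphs differ by at most $1$ in one edge weight, as in [9], and weighted degrees are at most $D$. Replace each weight $w$ by $\lfloor nw\rfloor$ parallel edges, and run the protocol with parameter $\varepsilon/n$. Group privacy gives $\varepsilon$-privacy. After rescaling, rounding changes each cut by $O(n)$, so the error is $n\log^{O(1)}(2nD)/\varepsilon$.

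**Higher-Order Energies.** Hypergraph cuts and attractive binary Markov random fields with bounded factors are instances of P1. For constant arity, the error is again $\tilde O(n/\varepsilon)$.

**Learning across Silos.** Suppose $M$ silos hold at most $m_0$ records in total, each with a convex $1$-Lipschitz loss on $\mathbb R^d$. We want to minimize the total loss over the unit ball. Add $m_0$ public copies of the distance to the ball, so that projecting onto the ball never increases $\Phi$. Theorem 2 applies with $n=r=d$, $R=1$ and $m=D=2m_0$. It gives pure record-level privacy for the whole transcript, with excess total loss $\tilde O(d\sqrt M/\varepsilon)$. No smoothness or similarity between silos is needed. For constant $M$, this matches the central bound of [3] up to polylogarithmic factors.

## 6 RELATED WORK

Private cut problems were introduced by Gupta et al. [15]. The closest result to ours is the central algorithm of Dalirrooyfard et al. [9], which adds random terminal edges and solves the perturbed instance exactly. That exact computation needs access to the private graph. In the local model, Dhulipala et al. [10] study core decomposition and densest subgraphs. Dinitz et al. [11] obtain purely additive error for densest subgraph under approximate privacy. Lowy and Razaviyayn [20] study learning across silos, also under approximate privacy. The conversion from approximate to pure local privacy of Bun et al. [4] concerns randomizers for which all inputs are neighbors, so it does not cover a party that holds many protected terms.

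Several ingredients of our method have precedents. With one undamped memory and constant stiffness, A1 is a primal-dual iteration of Chambolle–Pock type [5]. Raising the resistance of heavily used edges is an idea of Christiano et al. [8]. Lucas et al. [21] combine several momentum decay rates to suppress oscillations, and Hu and Lessard [17] analyze optimization methods through dissipation inequalities. Tree counters were used for private optimization by Kairouz et al. [19], and stopping a record when its own budget runs out follows Feldman and Zrnic [14]. The hidden inner product in Theorem 4(b) is in the spirit of McGregor et al. [23].

## 7 CONCLUSIONS

Under pure local privacy, minimum $s$-$t$ cuts and submodular sums of bounded arity can be computed with the central-model error, up to polylogarithmic factors. Interaction is necessary for this. The protocol rests on a deterministic fact: a sum of convex functions can be minimized from noisy aggregates while each term moves only a short distance. It remains open whether polylogarithmically many rounds suffice, whether the factor $\sqrt r$ is needed, and whether a per-vertex version of the guarantee holds, as densest subgraph would require.

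## Appendix

### A Proof of Proposition 1

We use the following standard facts [2, 13]. Let $f$ be submodular on a set $W$, with $f(\emptyset)=0$. Its base polytope consists of the vectors $g$ with $g(X)\le f(X)$ for all $X\subseteq W$ and $g(W)=f(W)$. The Lovász extension $\hat f$ is the support function of this polytope. On $[0,1]^W$ it equals $\mathbb E_\theta f(\{i:x_i>\theta\})$.

Apply this to $f_e=F_e-F_e(\emptyset)$. Let $g$ be in its base polytope, and let $P$ be the set of positive coordinates of $g$. Then
$$g(P)\le F_e(P)-F_e(\emptyset)\le1,\qquad-g(V_e\setminus P)\le F_e(P)-F_e(V_e)\le1.$$
Thus $g$ has $\ell_1$ norm at most $2$, and $\ell_e=\hat f_e/2$ is convex and $1$-Lipschitz. Party $i$ reports coordinate $i$.

For each $i$, add $D$ public copies of $\mathrm{dist}(x_i,[0,1])$. There are now at most $2nD$ terms, and at most $2D$ per coordinate. Clipping a coordinate to $[0,1]$ removes at least as much penalty as it adds to the private terms, so it never increases $\Phi$. Hence $\Phi$ has a minimizer in $[0,1]^n$, and we may take $R=\sqrt n$.

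On the cube,
$$2\Phi(x)=\mathbb E_\theta F(\{i:x_i>\theta\})-F(\emptyset),$$
so $2\Phi(x^*)=\min F-F(\emptyset)$. Clipping does not change the sets $\{i:x_i>\theta\}$ for $\theta\in(0,1)$. The claimed inequality therefore holds for every $x\in\mathbb R^n$. ∎
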